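# Bregman iterations for polynomial losses on a product of discs can follow any bounded orbit of a polynomial differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bregman iterative regularization with model functions (ModelBI) converges on semialgebraic nonconvex problems under hypotheses that keep its dual variables bounded. These hypotheses exclude constraints imposed through the regularizer. We show that convergence can fail completely for such constraints. Given any bounded solution of a polynomial differential equation, we construct a polynomial loss on a product of Euclidean discs such that, for every constant step size, some run of the linearized Bregman iteration follows this solution in logarithmic time. The same loss works for mirror descent with the Hellinger, logarithmic barrier and von Neumann kernels on the discs. In particular, there is a polynomial on seven discs for which, from an open set of initial data, the iterates accumulate on a circle that contains no critical point. For the indicator regularizer, this persists for every convex model with the model approximation property if the step size is small. With the linear model and one more disc, it also occurs with zero initial subgradient. On a polytope, by contrast, the linearized iteration with a small constant step converges for every polynomial loss.

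**Keywords:** Bregman iterations, model approximation property, mirror descent, Kurdyka-Łojasiewicz property, semialgebraic optimization, nonconvergence

## 1. Introduction

We study Bregman methods for the constrained problem

$$\min_{x\in C} f(x), \tag{$\mathcal P$}$$

where $C$ is a compact convex set and $f$ is a possibly nonconvex loss.

Bregman iterative regularization [2] and the linearized Bregman iteration (LBI) [3] were designed for convex problems. Benning et al. [4] and Zhang et al. [5] extended LBI to smooth nonconvex losses. Yang, Zhang, Wang and Cheng [1] then combined it with the model functions of [6], and obtained the ModelBI algorithm for nonsmooth losses. These works derive convergence from the Kurdyka-Łojasiewicz (KL) property, which holds for all semialgebraic data. They also need bounded dual variables. In [1], this is ensured by asking that the subgradients of the regularizer $R$ and the Hessian of the kernel $h$ be bounded on bounded sets. The convergence theorem for the Bregman proximal gradient method in [7] similarly requires a kernel with full domain.

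Such hypotheses rule out both ways of building a constraint into a Bregman distance. One is to take for $R$ the indicator of $C$, which turns LBI into a form of dual averaging [8]. The other is to take a Legendre kernel on $C$, which gives mirror descent [9]. The projected gradient method converges on smooth semialgebraic instances of $(\mathcal P)$ [10]. Do Bregman methods also converge when the loss, the regularizer and the kernel are all semialgebraic? If not, must they at least have a critical limit point?

Several works bear on these questions. Bolte and Pauwels [11] made mirror descent diverge for a linear loss, using a kernel obtained from an infinite interpolation procedure. Accumulation at noncritical points has been reported for entropic mirror descent [12]. On the positive side, Chen and So [13] and Chen, Fan and So [14] study iterate convergence for classes of kernels whose gradients are not Lipschitz. To our knowledge, the questions above have remained open for general semialgebraic data.

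We answer both in the negative, for polynomial losses and standard kernels on a product of discs. Our results, all for constant step sizes, are as follows.

- Every bounded solution of a polynomial differential equation is followed, in logarithmic time, by a run of LBI and by a run of mirror descent on a suitable polynomial loss (Theorem 4.4). Circles, tori and the Lorenz attractor therefore occur as limit sets.
- If the equation has a compact forward invariant set with nonempty interior, all runs from an open set of initial data follow solutions in that set. For the indicator regularizer and small steps, this holds for every convex model with the model approximation property.
- The loss can be chosen so that all limit points are local minimizers. If the invariant set contains no equilibrium, it can instead be chosen so that *no* limit point is critical.
- The open set above has large initial subgradients. For LBI, one more disc allows the usual choice $p^0=0$ (Proposition 5.3).
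- On a polytope, LBI with a small step converges for every polynomial loss (Proposition 5.4).

The mechanism is simple. An active disc accumulates a multiplier, and the effective step size along its boundary is inversely proportional to that multiplier. Several angles tend to zero, and the loss controls their ratios by making the multipliers grow at different speeds. Interior variables read these ratios and set the speeds in turn. This feedback loop can be programmed freely while the loss decreases.

The idea of embedding arbitrary dynamics in a restricted class of systems goes back to Smale [15]; see also Tao [16]. Andrade, Frongillo and Piliouras [17] obtained approximate embeddings in learning dynamics for games, where no common loss has to decrease.

Section 2 collects definitions, and Section 3 describes the kernels and the algorithm. Section 4 contains the construction and the main theorem. Section 5 gives applications and the result for polytopes, and Section 6 concludes.

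## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $B_r$ for the open ball of radius $r$ about the origin, and $\mathbb D$ for the closed unit disc in $\mathbb R^2$. The indicator of a closed convex set $C$ is $\iota_C$, and its normal cone is $N_C=\partial\iota_C$. A point $x\in C$ is *critical* for $(\mathcal P)$ if $-\nabla f(x)\in N_C(x)$.

The set of limit points of a sequence $\{x^k\}$ is denoted by $\Omega$. For a bounded curve $Y:[0,\infty)\to\mathbb R^n$, the set of limit points at infinity is $\omega(Y)$. A set $K$ is *forward invariant* for a vector field $G$ if every solution of $\dot Y=G(Y)$ that starts in $K$ stays in $K$.

### 2.1. Bregman distance

For a convex function $R$ and $p\in\partial R(y)$, put

$$D_R^p(x,y)=R(x)-R(y)-\langle p,x-y\rangle .$$

We omit $p$ when the function is differentiable at $y$.

If $\phi$ is proper, lower semicontinuous and 1-strongly convex, its conjugate $\phi^*$ has a 1-Lipschitz gradient, called the *mirror map*. Moreover, $x=\nabla\phi^*(v)$ if and only if $v\in\partial\phi(x)$.

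### 2.2. Model function and model approximation property

We use the following local Euclidean form of the notion in [1, 6].

**Definition 2.1 (Model approximation property).** Real-valued functions $f(\cdot\,;y)$, $y\in C$, satisfy the model approximation property (MAP) on a set $U$ with constant $L$ if

$$|f(x)-f(x;y)|\le \tfrac L2\|x-y\|^2\qquad\text{for all }x\in U,\ y\in C.$$

The *linear model* is $f(x;y)=f(y)+\langle\nabla f(y),x-y\rangle$.

### 2.3. Kurdyka-Łojasiewicz property

We need the KL property only for polynomials. The following is the gradient inequality of [19], made uniform by compactness.

**Lemma 2.2.** *Let $f$ be a polynomial on a Euclidean affine space, let $Q$ be a compact subset, and let $f^*\in\mathbb R$. There are $\theta\in[1/2,1)$ and $c_0>0$ such that $|f(x)-f^*|^\theta\le c_0\|\nabla f(x)\|$ for all $x\in Q$ with $|f(x)-f^*|$ sufficiently small.*

## 3. Problem setting and ModelBI algorithm

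Except in Section 5.3, the feasible set is $C=\mathbb D^N\subset\mathbb R^{2N}$. We take constant parameters $\delta,\mu>0$, and suppose that $h+\delta\mu R$ is the sum of one function $\phi$ over the $N$ discs.

**Assumption 3.1.**

(i) $\phi:\mathbb R^2\to(-\infty,+\infty]$ is rotation invariant, lower semicontinuous and 1-strongly convex, with $\operatorname{int}\mathbb D\subset\operatorname{dom}\phi\subset\mathbb D$.

(ii) $\phi$ is $\mathcal C^2$ near $0$, and $\nabla^2\phi(0)=I$.

(iii) The mirror map $\nabla\phi^*(v)=\varrho(\|v\|)\,v/\|v\|$ satisfies $1-\varrho(T)\le 1/T$ for all $T>0$.

The following kernels satisfy the assumption. Here $\rho=\|\zeta\|$.

- *Indicator regularizer:* $\phi(\zeta)=\rho^2/2+\iota_{\mathbb D}(\zeta)$, with $\varrho(T)=\min\{T,1\}$. This is the case $h=\frac12\|\cdot\|^2$, $R=\iota_C$.
- *Hellinger kernel:* $\phi(\zeta)=-\sqrt{1-\rho^2}$, with $\varrho(T)=T/\sqrt{1+T^2}$.
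- *Logarithmic barrier:* $\phi(\zeta)=-\frac12\log(1-\rho^2)$, with $1-\varrho^2=\varrho/T$.
- *Von Neumann kernel:* $\phi(\zeta)=\frac12(1+\rho)\log(1+\rho)+\frac12(1-\rho)\log(1-\rho)$, with $\varrho(T)=\tanh T$. Up to a constant, this is $\operatorname{tr}(X\log X)$ on real $2\times2$ density matrices.

The first two are semialgebraic and continuous on $\mathbb D$. The last three are of Legendre type, and we use them with $R=0$.

**Algorithm 1 (ModelBI [1] with constant parameters).** Choose $x^0\in\operatorname{int}\operatorname{dom}h$ and $p^0\in\partial R(x^0)$. For $k\ge0$, compute

$$
\begin{aligned}
x^{k+1}&\in\operatorname*{argmin}_x\Big\{f(x;x^k)+\tfrac1\delta D_h(x,x^k)+\mu D_R^{p^k}(x,x^k)\Big\},\\
p^{k+1}&=p^k-\tfrac1{\delta\mu}\big[\nabla h(x^{k+1})-\nabla h(x^k)+\delta\xi^{k+1}\big].
\end{aligned}
$$

Here $\xi^{k+1}\in\partial_xf(x^{k+1};x^k)$ comes from the optimality condition, so that $p^{k+1}\in\partial R(x^{k+1})$.

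Let $M$ apply $\nabla\phi^*$ to each block, and put $v^k=\nabla h(x^k)+\delta\mu p^k$. The algorithm becomes

$$x^k=M(v^k),\qquad v^{k+1}=v^k-\delta\xi^{k+1}.$$

Thus the initial datum is a vector $v^0\in\mathbb R^{2N}$. For the three Legendre kernels, open sets of vectors $v^0$ correspond to open sets of points $x^0\in\operatorname{int}C$. The next definition lets us treat different models together.

**Definition 3.2.** A *run* for a smooth loss $f$ with step $\delta$ is a sequence $\{v^k\}$, with $x^k=M(v^k)$, such that

$$\|v^{k+1}-v^k+\delta\nabla f(x^k)\|\le\tfrac1{10}\|x^{k+1}-x^k\|\qquad(k\ge0). \tag{1}$$

The run is *exact* if the left side is always zero.

Exact runs come from the linear model. They are LBI for the indicator regularizer, and mirror descent for the Legendre kernels.

**Lemma 3.3 (Convex models generate runs).** *Let $h=\frac12\|\cdot\|^2$ and $R=\iota_C$. Suppose that on the closed ball of radius $3\sqrt N$, the gradient $\nabla f$ is $L$-Lipschitz and convex models $f(\cdot\,;y)$ satisfy the MAP with constant $L$. If $\delta\le1/(50L)$, then Algorithm 1 generates a run.*

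*Proof.* Fix $x,y\in C$ and $\xi\in\partial_xf(x;y)$. On the ball, the convex function

$$H=f(\cdot\,;y)-f(y)-\langle\nabla f(y),\cdot-y\rangle$$

satisfies $|H|\le L\|\cdot-y\|^2$. If $x=y$, this gives $\xi=\nabla f(y)$. Otherwise, for every $d$ with $\|d\|=\|x-y\|$,

$$\langle\xi-\nabla f(y),d\rangle\le H(x+d)-H(x)\le5L\|x-y\|^2 .$$

Hence $\|\xi-\nabla f(y)\|\le5L\|x-y\|$, and (1) follows. ∎

*Remark 1.* Runs with small steps have the usual sufficient descent property. Let $\nabla f$ be $L$-Lipschitz on $C$. Strong convexity gives $\langle v^{k+1}-v^k,x^{k+1}-x^k\rangle\ge\|x^{k+1}-x^k\|^2$, so (1) implies

$$f(x^{k+1})\le f(x^k)-\Big(\frac9{10\delta}-\frac L2\Big)\|x^{k+1}-x^k\|^2 .$$

## 4. Global analysis of the iterates

Fix a kernel satisfying Assumption 3.1, an even integer $n\ge2$, a polynomial vector field $G$ on $\mathbb R^n$, and a nonempty compact forward invariant set $K$. An odd dimension can be made even by adding the equation $\dot Y_{n+1}=-Y_{n+1}$.

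### 4.1. Construction of the loss

For a smooth vector field $g$ on $\mathbb R^n$, define

$$\pi_0=1,\qquad \pi_j(z)=1+z_j-g_j(z)\quad(1\le j\le n),$$

$$\Pi=\pi_1\cdots\pi_n,\qquad \Phi=\tfrac12(n+\Pi^2),$$

and

$$\sigma_0=2\Phi-\sum_{j=1}^n(1+z_j)\,\partial_j\Phi,\qquad \sigma_j=\Big(\prod_{i\ne j}\pi_i\Big)\partial_j\Pi\quad(1\le j\le n). \tag{2}$$

Then $\partial_j\Phi=\sigma_j\pi_j$ for $1\le j\le n$. Each $\pi_j(z)$ and $\sigma_j(z)$ is a fixed polynomial in $(z,g(z),Dg(z))$ that equals $1$ at $(0,0,0)$.

We make four choices, in this order.

1. Choose $r,\eta\in(0,1/4]$ so that $\pi_j(z),\sigma_j(z)\in[3/4,5/4]$ for $0\le j\le n$ whenever $\|z\|\le3r$ and $\|g(z)\|,\|Dg(z)\|\le\eta$. By Assumption 3.1(ii), we may also require
$$\|\nabla\phi(a)-\nabla\phi(a')-(a-a')\|\le\tfrac1{10}\|a-a'\|\qquad(\|a\|,\|a'\|\le3r). \tag{3}$$

2. Choose $b>0$ with $bK\subset B_{r/4}$. Take a smooth function $\chi$ that is supported in $B_{r/2}$ and equals $1$ on $B_{r/4}$. Put
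$$g(z)=\alpha b\,\chi(z)\,G(z/b),$$
with $\alpha>0$ so small that $\|g\|,\|Dg\|\le\eta$ everywhere.

3. Choose $\varepsilon\in(0,1/8]$ such that, on $B_{3r}$,
$$\varepsilon\|\nabla^2\Phi\|\le\tfrac15,\qquad \varepsilon\|\nabla\Phi\|^2\le\tfrac12,\qquad 24\varepsilon\|\nabla\sigma_j\|_1\le1\quad(0\le j\le n). \tag{4}$$
Put $c=\alpha\varepsilon$.

4. Choose $J\ge n$ and any polynomials $\sigma_{n+1},\dots,\sigma_J\ge1/2$. These optional polynomials will be used to make limit points noncritical.

Set $N=n/2+J+1$. We write a point of $\mathbb R^{2N}$ as $x=(z,\zeta_0,\dots,\zeta_J)$, where $z\in\mathbb R^n$ occupies $n/2$ discs and $\zeta_j=(u_j,y_j)\in\mathbb R^2$. Define

$$\lambda_j=\sigma_j+\varepsilon\langle\nabla\sigma_j,g\rangle\quad(0\le j\le J),\qquad e_j=y_j-(1+z_j)y_0\quad(1\le j\le n),$$

and

$$
\begin{aligned}
F(x)&=\varepsilon y_0^2\,\Phi(z)+\varepsilon y_0\langle\nabla\Phi(z),e\rangle+\tfrac12\|e\|^2,\\
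\tilde f(x)&=F(x)+\tfrac12\sum_{j=0}^J\lambda_j(z)\big(1-\|\zeta_j\|^2\big).
\end{aligned}\tag{5}
$$

Let $f$ be given by the same formulas with $\chi$ replaced by $1$. Then **$f$ is a polynomial**, and $f=\tilde f$ where $\|z\|<r/4$.

The polynomial does not depend on $\delta$, and it depends on the kernel only through $r$. One polynomial therefore serves all four kernels of Section 3.

We first analyze $\tilde f$. With $F_j=\partial F/\partial y_j$, differentiation gives

$$
\begin{aligned}
\nabla_{\zeta_j}\tilde f&=-\lambda_j(z)\zeta_j+(0,F_j),\\
\nabla_z\tilde f&=-y_0\big(I-\varepsilon\nabla^2\Phi(z)\big)e+\tfrac12\sum_{j=0}^J\big(1-\|\zeta_j\|^2\big)\nabla\lambda_j(z).
\end{aligned}\tag{6}
$$

By (2), uniformly on $C$,

$$F_j=\varepsilon\sigma_j(z)\pi_j(z)\,y_0+O(\|e\|)\quad(0\le j\le n),\qquad F_j=0\quad(j>n). \tag{7}$$

### 4.2. Estimates along a run

Write a dual vector as $v=(v_z,v_0,\dots,v_J)$, and let $x=M(v)$. Put $T_j=\|v_j\|$, and let $w_j$ be the second coordinate of $v_j/T_j$. Thus $y_j=\varrho(T_j)w_j$. For a time $t>0$, define

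$$q_j=\frac{w_j}{w_0}-1\quad(1\le j\le n),\qquad d_j=\frac{T_j}{t}-\sigma_j(q)\quad(0\le j\le J).$$

We call $v$ *good at time $t$* if these quantities are defined and

$$\|q\|<r,\qquad \tfrac12<t^\varepsilon w_0<2, \tag{8}$$

$$\|z-q\|<t^{-1/2},\qquad |d_j|<t^{-\varepsilon/2}\ \ (j\le n),\qquad |d_j|<t^{-\varepsilon/4}\ \ (j>n). \tag{9}$$

Fix $\delta>0$. Constants in $O(\cdot)$, and the meaning of "large", may depend on $\delta$ and on the construction. They do not depend on the time or on the run.

**Lemma 4.1 (One step).** *Let $t$ be large and let $v$ be good at time $t$. Suppose that the step from $v$ to $v^+$ satisfies (1) for $\tilde f$. Put $t^+=t+\delta$ and $\gamma=\delta/t^+$. Then $v^+$ satisfies (9) at time $t^+$, and*

$$\|q^+-q-\gamma\varepsilon g(q)\|_\infty\le6\varepsilon\gamma t^{-\varepsilon/2}, \tag{10}$$

$$\log\big((t^+)^\varepsilon w_0^+\big)-\log\big(t^\varepsilon w_0\big)=O(\gamma t^{-\varepsilon/2}). \tag{11}$$

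*For $j>n$, the direction $v_j/T_j$ changes by $O(t^{-3/2})$.*

*Proof.* Write $E=v^+-v+\delta\nabla\tilde f(x)$ and $\Delta z=z^+-z$.

*Step 1: preliminary bounds.* Since $\sigma_j(q)\ge1/2$, we have $T_j\ge t/4$. The increment $v^+-v$ is bounded, by (1) and the compactness of $C$. Assumption 3.1(iii) therefore gives

$$1-\|\zeta_j\|=O(1/t),\qquad y_j=w_j+O(1/t),\qquad \zeta_j^+-\zeta_j=O(1/t).$$

In particular, $e=w_0(q-z)+O(1/t)$, which is $O(w_0t^{-1/2})$. From (6), (7) and (1) we obtain

$$\nabla_z\tilde f=w_0^2\big(I-\varepsilon\nabla^2\Phi(z)\big)(z-q)+O(1/t), \tag{12}$$

$$F_j=w_0\big(\varepsilon\sigma_j(q)\pi_j(q)+O(t^{-1/2})\big)\qquad(j\le n), \tag{13}$$

$$\|E\|\le\tfrac1{10}\|\Delta z\|+O(1/t). \tag{14}$$

The mirror map is 1-Lipschitz, so $\|\Delta z\|\le\delta\|\nabla_z\tilde f\|+\|E\|$. By (12) and (14), both $\|\Delta z\|$ and $\|E\|$ are $O(t^{-1/2-2\varepsilon})$. In particular, $z,z^+\in B_{3r}$.

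*Step 2: radii and angles.* The vector $\zeta_j$ is parallel to $v_j$. Hence (6) gives

$$v_j^+=\tilde T_j\frac{v_j}{T_j}-\delta(0,F_j)+E_j,\qquad \tilde T_j=T_j+\delta\lambda_j(z)\varrho(T_j).$$

Since $F_j$ and $E_j$ are $O(t^{-\varepsilon})$,

$$T_j^+=T_j+\delta\lambda_j(q)+O(t^{-\varepsilon})\qquad(0\le j\le J). \tag{15}$$

For $j>n$ we have $F_j=0$, so the direction changes by $O(\|E\|/t)=O(t^{-3/2})$.

Now let $j\le n$. Consider the function that sends a nonzero planar vector to the second coordinate of its direction. At $\tilde T_jv_j/T_j$, its derivative along $(0,1)$ is $(1-w_j^2)/\tilde T_j$. Nearby, its first and second derivatives are $O(1/t)$ and $O(1/t^2)$. Thus

$$w_j^+=w_j-\frac{\delta F_j(1-w_j^2)}{\tilde T_j}+O\big(\|E\|/t+t^{-2}\big).$$

We insert (13), $w_j^2=O(t^{-2\varepsilon})$ and $\tilde T_j=t^+\big(\sigma_j(q)+d_j+O(1/t)\big)$. This yields

$$w_j^+=w_j-\gamma w_0\big[\varepsilon\pi_j(q)(1-\vartheta_j)+O(t^{-\varepsilon})\big],\qquad \vartheta_j=\frac{d_j}{\sigma_j(q)+d_j}, \tag{16}$$

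where $|\vartheta_j|\le2t^{-\varepsilon/2}$. The case $j=0$ proves (11), because $t/t^+=1-\gamma$.

Divide (16) by its case $j=0$, and use $1+q_j-\pi_j(q)=g_j(q)$. We get

$$q_j^+=q_j+\gamma\varepsilon\big[g_j(q)+\pi_j(q)\vartheta_j-(1+q_j)\vartheta_0\big]+O(\gamma t^{-\varepsilon}).$$

The last two terms in the bracket have total modulus at most $5t^{-\varepsilon/2}$. This proves (10) for large $t$. It also shows that $q^+-q=O(1/t)$.

*Step 3: the deviations $d_j$.* By (15),

$$\frac{T_j^+}{t^+}=(1-\gamma)\big(\sigma_j(q)+d_j\big)+\gamma\lambda_j(q)+O(\gamma t^{-\varepsilon}).$$

Subtract the expansion $\sigma_j(q^+)=\sigma_j(q)+\langle\nabla\sigma_j(q),q^+-q\rangle+O(\gamma^2)$. The definition of $\lambda_j$ gives

$$d_j^+=(1-\gamma)d_j-\big\langle\nabla\sigma_j(q),\,q^+-q-\gamma\varepsilon g(q)\big\rangle+O(\gamma t^{-\varepsilon}).$$

For $j\le n$, the inner product has modulus at most $\frac14\gamma t^{-\varepsilon/2}$, by (4) and (10). For large $t$ it follows that

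$$|d_j^+|\le(1-\gamma/2)\,t^{-\varepsilon/2}<(1-\gamma)^{\varepsilon/2}t^{-\varepsilon/2}=(t^+)^{-\varepsilon/2}.$$

For $j>n$, the inner product is $O(\gamma t^{-\varepsilon/2})$. Hence $|d_j^+|\le(1-\gamma/2)t^{-\varepsilon/4}<(t^+)^{-\varepsilon/4}$.

*Step 4: $z$ tracks $q$.* Apply (3) to each disc of the $z$ block, and use (14). This gives

$$\|\Delta z+\delta\nabla_z\tilde f\|\le\tfrac15\|\Delta z\|+O(1/t).$$

By the triangle inequality, the left side is then at most $\frac\delta4\|\nabla_z\tilde f\|+O(1/t)$.

Put $\kappa=\delta w_0^2$, so that $\frac\delta4t^{-2\varepsilon}\le\kappa\le1$ for large $t$. By (12) and (4),

$$\|\Delta z+\kappa(z-q)\|\le\Big(\frac15+\frac14\cdot\frac65\Big)\kappa\|z-q\|+O(1/t)=\frac\kappa2\|z-q\|+O(1/t).$$

Consequently,

$$\|z^+-q^+\|\le\Big(1-\frac\kappa2\Big)\|z-q\|+O(1/t)\le t^{-1/2}-\frac\delta8\,t^{-1/2-2\varepsilon}+O(1/t).$$

Since $\frac12+2\varepsilon<1$, the right side is smaller than $(t^+)^{-1/2}$ for large $t$. ∎

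We next specify the initial data. Let $V(t_0)$ be the open set of vectors that are good at time $t_0$ and satisfy

$$\|q\|<r/4,\qquad \tfrac34<t_0^\varepsilon w_0<\tfrac32 .$$

For large $t_0$ and $a\in B_{r/4}$, define $v(a)\in V(t_0)$ by requiring

$$z=a,\qquad v_j=t_0\,\sigma_j(a)\Big(\sqrt{1-w_j^2},\,w_j\Big), \tag{17}$$

where $w_0=t_0^{-\varepsilon}$, $w_j=(1+a_j)w_0$ for $1\le j\le n$, and $w_j=0$ for $j>n$. This vector depends continuously on $a$, and it has $q=a$.

Put $t_k=t_0+k\delta$ and $s_k=\log(t_k/t_0)$. Let $S_s$, $s\in\mathbb R$, be the flow of the compactly supported field $\varepsilon g$. The second half of the next proof is the classical shadowing argument for asymptotic pseudotrajectories; see [18, Section 8].

**Lemma 4.2 (Shadowing).** *There is a constant $c_1$ such that the following holds for all large $t_0$. Every run for $\tilde f$ with $v^0\in V(t_0)$ has $v^k$ good at time $t_k$ for all $k$. The limit $a_\infty=\lim_kS_{-s_k}(q^k)$ exists, uniformly over these runs, and*

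$$\|q^k-S_{s_k}(a_\infty)\|+\|z^k-S_{s_k}(a_\infty)\|\le c_1t_k^{-\varepsilon/2}\qquad(k\ge0). \tag{18}$$

*Each $\zeta_j^k$ converges to a unit vector, which is $(\pm1,0)$ if $j\le n$.*

*Proof.* Put $\gamma_k=\delta/t_{k+1}$, and note that $\sum_k\gamma_kt_k^{-\varepsilon/2}=O(t_0^{-\varepsilon/2})$.

Suppose that $v^0,\dots,v^k$ are good. Lemma 4.1 gives (9) at step $k+1$. Summing (11) gives the second condition in (8).

For the first condition, let $i\le k+1$ be the last index with $\|q^i\|<r/2$. The step from $q^i$, if there is one, has size $O(1/t_0)$. At all later indices $g$ vanishes. By (10),

$$\|q^{k+1}\|\le r/2+O(t_0^{-\varepsilon/2})<r.$$

By induction, all iterates are good.

Since $s_{i+1}-s_i=\gamma_i+O(\gamma_i^2)$, inequality (10) implies

$$\|q^{i+1}-S_{s_{i+1}-s_i}(q^i)\|=O(\gamma_it_i^{-\varepsilon/2}).$$

The map $S_s$ is $e^{\varepsilon|s|/4}$-Lipschitz, because $\|Dg\|\le1/4$. For $i\ge k$ we therefore have

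$$\|S_{s_k-s_{i+1}}(q^{i+1})-S_{s_k-s_i}(q^i)\|=O\big((t_{i+1}/t_k)^{\varepsilon/4}\,\gamma_i\,t_i^{-\varepsilon/2}\big).$$

The sum over $i\ge k$ is $O(t_k^{-\varepsilon/2})$. For $k=0$, this proves the uniform convergence to $a_\infty$. For general $k$, it bounds $\|q^k-S_{s_k}(a_\infty)\|$. Together with (9), this gives (18).

Finally, $T_j^k\to\infty$, so $\|\zeta_j^k\|\to1$. For $j>n$, the changes of direction are summable. For $j\le n$, we have $y_j^k\to0$ and $\zeta_j^{k+1}-\zeta_j^k\to0$, so $\zeta_j^k$ converges to $(1,0)$ or to $(-1,0)$. ∎

### 4.3. The main theorem

Let $Y:[0,\infty)\to K$ solve $\dot Y=G(Y)$. We say that a run *follows* $Y$ if the blocks $\zeta_j^k$ converge as in Lemma 4.2 and, for some $k_0>0$,

$$z^k=b\,Y\big(c\log(1+k/k_0)\big)+O(k^{-\varepsilon/2})\qquad(k\to\infty). \tag{19}$$

**Lemma 4.3 (Limit points).** *If a run follows $Y$, then $\Omega=b\,\omega(Y)\times\{\bar\zeta\}$ for some $\bar\zeta$. Moreover:*

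*(a) If $J=n$, every point of $\Omega$ is a local minimizer of $f$ on $C$.*

*(b) If $J>n$ and $\min_{j>n}\lambda_j<0$ everywhere on $b\,\omega(Y)$, then no point of $\Omega$ is critical for $f$ on $C$.*

*Proof.* The times in (19) tend to infinity with increments tending to zero, and $Y$ is Lipschitz. This gives the formula for $\Omega$.

(a) Let $x\in C$ with $\|z\|<r/4$. By (4), $\lambda_j(z)\ge1/2$ for $j\le n$. Since $\Phi\ge1$, Young's inequality and (4) give

$$F\ge\big(\varepsilon\Phi-\varepsilon^2\|\nabla\Phi\|^2\big)y_0^2+\tfrac14\|e\|^2\ge\tfrac\varepsilon2y_0^2+\tfrac14\|e\|^2 .$$

Thus $f\ge0$ near $\Omega$ in $C$, while $f=0$ on $\Omega$.

(b) Let $(\bar z,\bar\zeta)\in\Omega$, and choose $j>n$ with $\lambda_j(\bar z)<0$. By (6), $-\nabla_{\zeta_j}f=\lambda_j(\bar z)\bar\zeta_j$ at this point. This vector is not in $N_{\mathbb D}(\bar\zeta_j)=[0,\infty)\,\bar\zeta_j$. ∎

**Theorem 4.4 (Realization of polynomial flows).** *Let Assumption 3.1 hold. Let $G$ be a polynomial vector field on $\mathbb R^n$, with $n$ even, and let $K$ be a nonempty compact forward invariant set. Every polynomial $f$ constructed in Section 4.1 has the following properties on $C=\mathbb D^N$, for every step size $\delta>0$.*

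*(i) Every solution of $\dot Y=G(Y)$ in $K$ is followed by some exact run for $f$.*

*(ii) Let $\mathcal O\subset K$ be nonempty and open in $\mathbb R^n$. There is a nonempty open set $V\subset\mathbb R^{2N}$ such that every run for $f$ with $v^0\in V$ follows a solution with $Y(0)\in\mathcal O$.*

*With $N=3n/2+1$, all limit points of these runs are local minimizers. If $G$ has no zero in $K$, then $f$ can instead be chosen, with a larger $N$, so that none of their limit points is critical.*

*Proof.* If $Y$ is a solution in $K$, then $S_s(bY(0))=bY(cs)$ for $s\ge0$, because $\chi=1$ on $bK$.

Consider a run for $\tilde f$ as in Lemma 4.2, and suppose that $a_\infty\in bK$. By (18), it follows the solution with $Y(0)=a_\infty/b$, with $k_0=t_0/\delta$. For large $t_0$, (18) also gives

$$z^k\in B_{r/4}\qquad\text{for all }k. \tag{20}$$

It is therefore a run for $f$ as well.

(i) Let $a_*=bY(0)$, and take a closed ball $B\subset B_{r/4}$ centered at $a_*$. For $a\in B$, let $A(a)$ be the point $a_\infty$ of the exact run for $\tilde f$ that starts at $v(a)$.

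The map $A$ is a uniform limit of continuous maps, so it is continuous. By (18), $\|A(a)-a\|\le c_1t_0^{-\varepsilon/2}$. For large $t_0$, the map $a\mapsto a_*+a-A(a)$ thus sends $B$ into itself. Brouwer's theorem gives a point $a$ with $A(a)=a_*$. The corresponding run is an exact run for $f$ that follows $Y$.

(ii) Choose an open ball $\mathcal O'$ whose closure lies in $b\mathcal O$, and put

$$V=\{v\in V(t_0):q\in\mathcal O'\}. \tag{21}$$

This set is open, and it is nonempty by (17). For all large $t_0$, (18) shows that every run for $\tilde f$ from $V$ has $a_\infty\in b\mathcal O$. Every such run thus satisfies (20).

Now take any run for $f$ from $V$. Suppose that $k$ is the first index with $z^k\notin B_{r/4}$. The steps leading to $v^k$ satisfy (1) for $\tilde f$, since they use the gradient only at earlier iterates. Continuing from $v^k$ by exact steps for $\tilde f$ gives a run for $\tilde f$ that violates (20). This is impossible. The given run is therefore a run for $\tilde f$, which proves (ii).

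The choice $J=n$ gives $N=3n/2+1$, and Lemma 4.3(a) applies.

Finally, suppose that $G$ has no zero in $K$. For $a\in bK$, put $\nu=\varepsilon g(a)\ne0$ and

$$\sigma^a(z)=\frac12+\Big(1-\frac{\langle\nu,z-a\rangle}{\|\nu\|^2}\Big)^2 .$$

At $z=a$ we have $\sigma^a+\varepsilon\langle\nabla\sigma^a,g\rangle=\frac32-2<0$. The same inequality holds in a neighborhood of $a$. Finitely many such neighborhoods cover $bK$. Take the corresponding polynomials as $\sigma_{n+1},\dots,\sigma_J$, and apply Lemma 4.3(b). ∎

*Remark 2.* The set of critical points is closed. In the last case of the theorem, the iterates therefore eventually stay a fixed positive distance away from all critical points. By Remark 1, the loss still decreases monotonically when $\delta$ is small.

*Remark 3.* There is no conflict with [1, Theorem 4.6], whose hypotheses keep $v^k$ bounded. Here $\|v^k\|$ grows linearly in $k$. The KL argument needs an inequality that is uniform along the primal-dual sequence, and it obtains this uniformity from compactness.

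## 5. Applications

### 5.1. Circles, tori and strange attractors

**Corollary 5.1 (A circle of limit points).** *Let Assumption 3.1 hold. There are polynomials $f_1$ on $\mathbb D^4$ and $f_2$ on $\mathbb D^7$ with the following property. For each of them and every $\delta>0$, all runs from a nonempty open set of vectors $v^0$ have a circle as their limit set. For $f_1$, the circle consists of local minimizers. For $f_2$, it contains no critical point.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and take

$$G(Y)=\mathrm iY+(1-|Y|^2)Y,\qquad K=\{1/2\le|Y|\le2\}.$$

The annulus is forward invariant, and $\omega(Y)$ is the unit circle for every solution in it. Theorem 4.4 with $J=n=2$ gives $f_1$.

For $f_2$, choose an integer $m\ge6/c$ and put

$$\sigma_j(z)=1+\Big(\operatorname{Re}\big(e^{\mathrm i\pi j/3}(z/b)^m\big)\Big)^2,\qquad j=3,4,5.$$

On the circle $z=be^{\mathrm i\theta}$, the field $\varepsilon g$ is a rotation with angular velocity $c$. Hence

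$$\lambda_j=1+\cos^2(m\theta+\pi j/3)-cm\sin(2m\theta+2\pi j/3).$$

For each $\theta$, one of the three sines is at least $1/2$. Thus $\min_{j\ge3}\lambda_j\le-1$, and Lemma 4.3(b) applies. ∎

By Lemma 3.3, this corollary covers ModelBI with the indicator regularizer and any convex model satisfying the MAP, provided that $\delta\le1/(50L)$. With the Hellinger kernel, it covers mirror descent for a kernel that is semialgebraic, strongly convex, of Legendre type and continuous on its compact domain.

**Corollary 5.2 (General limit sets).** *Let Assumption 3.1 hold, and let $\delta>0$.*

*(a) If $Y$ is a bounded solution of a polynomial differential equation, then a scaled copy of $\omega(Y)$ is the limit set of an exact run for some polynomial on a product of discs.*

*(b) For every $\ell\ge1$, there is a polynomial on a product of discs such that every run from a nonempty open set has an $\ell$-dimensional torus of noncritical points as its limit set.*

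*Proof.* For (a), make the dimension even and apply Theorem 4.4(i) with $K$ the closure of the forward orbit. For (b), take $\ell$ copies of the oscillator above, with rationally independent angular velocities. Let $K$ be the product of the annuli, and apply Theorem 4.4(ii). ∎

For example, the classical Lorenz system has a strange attractor with a dense forward orbit [20]. By (a), this attractor is, up to scale, the limit set of a run of LBI on a polynomial.

### 5.2. Zero initial subgradient

For the indicator regularizer, the vectors in (21) correspond to large initial subgradients. One more disc lets LBI build up these subgradients by itself.

**Proposition 5.3.** *Let $h=\frac12\|\cdot\|^2$, let $R$ be the indicator of the feasible set, and let $f$ and $\mathcal O$ be as in Theorem 4.4(ii). There is a polynomial $\hat f$ on $\mathbb D^{N+1}$ with the following property. For every $\delta>0$, LBI with $p^0=0$ has a nonempty open set of initial points in $\operatorname{int}\mathbb D^{N+1}$ from which, after finitely many steps:*

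- *the last block is constant;*
- *the other blocks form an exact run for $f$ that follows a solution starting in $\mathcal O$.*

*Limit points that are noncritical for $f$ give noncritical limit points for $\hat f$.*

*Proof.* Fix a point $a$ in the ball $\mathcal O'$ of (21). Denote the new block by $\zeta_*$ and its dual vector by $v_*$. With $\psi=\|\zeta_*\|^2$, define

$$f_0=\tfrac12\sum_{j=0}^J\sigma_j(a)\big(1-\|\zeta_j\|^2\big),\qquad \hat f=\psi\,(f-1)+(1-\psi)f_0 .$$

Let $k_0$ be a large integer and $t_0=k_0\delta$. Start with $p^0=0$ from $x^0=M(v(a))$ and a point $\zeta_*^0$ of norm $(1+2\delta)^{-k_0}$. Initially $T_j=1$, $z=q=a$ and $w_0=t_0^{-\varepsilon}$.

Call an iterate *regular* if $\|v_*\|\le1$ and

$$T_j\ge1\ \text{ for all }j,\qquad \tfrac12<t_0^\varepsilon w_0<2,\qquad \|z-a\|+\|q-a\|\le t_0^{-3/4}. \tag{22}$$

At a regular iterate, $\|\zeta_j\|=1$ for all $j$. Hence $f_0=0$, $e=w_0(q-z)$, $f=F=O(t_0^{-2\varepsilon})$ and $F_j=O(t_0^{-\varepsilon})$. By (6), the next step satisfies

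$$
\begin{aligned}
\|v_*^+\|&=\big(1+2\delta+O(t_0^{-2\varepsilon})\big)\|v_*\|,\\
v_j^+&=v_j+\delta\big(\sigma_j(a)+O(\psi)\big)\zeta_j-\delta\psi\,(0,F_j),\\
\|z^+-z\|&=O\big(\psi\,t_0^{-2\varepsilon-3/4}\big).
\end{aligned}
$$

Along an initial stretch of regular iterates, the values $\psi_k$ grow geometrically and are at most $1$. Their sum is therefore $O(1)$, and their sum over $k\le k_0/2$ is exponentially small in $k_0$. Up to and including the iterate after this stretch,

$$T_j^k=1+k\delta\sigma_j(a)+O\Big(\sum_{i<k}\psi_i\Big).$$

This is at least $1$, and it is at least a constant times $t_0$ when $k\ge k_0/2$. Thus $\sum_k\psi_k/T_j^k=O(1/t_0)$.

It follows that each $w_j$ changes in total by $O(t_0^{-1-\varepsilon})$. So $q$ changes by $O(1/t_0)$, while $z$ changes by $O(t_0^{-2\varepsilon-3/4})$. For large $k_0$, (22) therefore persists up to and including the first index $k_1$ with $\|v_*\|>1$. The formula for $\|v_*^+\|$ gives $k_1=(1+o(1))k_0$.

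At time $t=k_1\delta$, we now have

$$t^\varepsilon w_0=1+o(1),\qquad \|z-q\|\le t_0^{-3/4},\qquad d_j=O(t_0^{-3/4}),\qquad q\in\mathcal O'.$$

Thus the first $N$ dual blocks lie in the set (21), with $t$ in place of $t_0$, and $\|v_*\|>1$. These conditions are open, and finitely many exact steps depend continuously on the initial vector. They therefore hold at step $k_1$ for all nearby initial vectors. These include an open subset of $\operatorname{int}\mathbb D^{N+1}$, where $p^0=0$.

From then on, $\psi=1$ as long as $\|v_*\|>1$, and the first $N$ blocks take exact steps for $f$. Their iterates are good, so $f_0=0$ and $f=F<1$. Hence $-\nabla_{\zeta_*}\hat f=2(1-F)\zeta_*$ moves $v_*$ outward along its ray, and $\zeta_*$ stays fixed forever. At $\psi=1$, the gradients of $\hat f$ and $f$ in the first $N$ blocks agree, which proves the last assertion. ∎

In particular, on eight discs, LBI with $p^0=0$ can accumulate on a circle of noncritical points from an open set of initial points.

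### 5.3. Polytopes

The examples depend on the curvature of the discs. If each disc is replaced by a polygon, LBI with a small step converges again.

**Proposition 5.4 (Finite length on polytopes).** *Let $Q$ be a polytope, let $f$ be a polynomial whose gradient is $L$-Lipschitz on $Q$, and let $0<\delta<2/L$. For every $v^0$, the iteration*

$$x^k=\operatorname{proj}_Q(v^k),\qquad v^{k+1}=v^k-\delta\nabla f(x^k)$$

*satisfies $\sum_k\|x^{k+1}-x^k\|<\infty$, and its limit is a critical point of $f$ on $Q$.*

*Proof.* Fix $k$, and put $x(s)=\operatorname{proj}_Q(v^k-s\nabla f(x^k))$ for $0\le s\le\delta$. This path is piecewise affine. Let $\ell_k$ be its length.

On each open piece, the path lies in the relative interior of a face $\Gamma$. There $x'(s)=-P_\Gamma\nabla f(x^k)$, where $P_\Gamma$ is the orthogonal projection onto the direction space of $\Gamma$. Hence $\langle\nabla f(x^k),x'(s)\rangle=-\|x'(s)\|^2$. Integrating, and using the Cauchy-Schwarz inequality and the Lipschitz bound, we get

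$$f(x^{k+1})\le f(x^k)-\Big(\frac1\delta-\frac L2\Big)\ell_k^2, \tag{23}$$

$$f(x^{k+1})-L\ell_k^2\le f(x(s))\le f(x^k)+L\ell_k^2 . \tag{24}$$

Thus $f(x^k)$ decreases to a limit $f^*$, and $\ell_k\to0$. Put $\rho_k=f(x^k)-f^*$.

Choose $s$ in an open piece with $\|x'(s)\|\le\ell_k/\delta$. Then $\|P_\Gamma\nabla f(x(s))\|\le(1/\delta+L)\ell_k$. Apply Lemma 2.2 on the affine hull of each of the finitely many faces. Together with (24), it gives one exponent $\theta\in[1/2,1)$ such that

$$\rho_{k+1}=O(\ell_k^{1/\theta}+\ell_k^2)=O(\ell_k^{1/\theta}).$$

By (23) and the concavity of $\rho\mapsto\rho^{1-\theta}$, there is a constant $c_2$ such that, for large $k$,

$$\ell_{k+1}^2\le c_2\,\ell_k\big(\rho_{k+1}^{1-\theta}-\rho_{k+2}^{1-\theta}\big).$$

As in [10], this implies $2\ell_{k+1}\le\ell_k+c_2(\rho_{k+1}^{1-\theta}-\rho_{k+2}^{1-\theta})$. Summation gives $\sum_k\ell_k<\infty$.

Let $x^*$ be the limit. The vectors $(v^k-x^k)/(k\delta)$ lie in $N_Q(x^k)$ and converge to $-\nabla f(x^*)$. The normal cone has a closed graph, so $x^*$ is critical. ∎

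## 6. Conclusion

The hypotheses that bound the dual variables of ModelBI cannot be replaced by semialgebraicity. On a product of discs, with a polynomial loss and a standard kernel, LBI and mirror descent can follow any bounded orbit of a polynomial differential equation. They can also stay away from all critical points, from an open set of initial data, while the loss decreases monotonically. A general convergence theory for constrained Bregman methods must therefore use more than the KL property.

Our losses are specially constructed. The behavior is stable under changes of the initial data and of the model function, in the sense of Theorem 4.4(ii), but we do not claim stability under perturbations of the loss. We also leave open whether the same behavior occurs for quadratic losses.

## References

1. Yang H, Zhang H, Wang H, Cheng L. Bregman iterative regularization using model functions for nonconvex nonsmooth optimization. *Front Appl Math Stat.* (2022) 8:1031039.
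2. Osher S, Burger M, Goldfarb D, Xu J, Yin W. An iterative regularization method for total variation-based image restoration. *Multiscale Model Simul.* (2005) 4:460–89.
3. Yin W, Osher S, Goldfarb D, Darbon J. Bregman iterative algorithms for $\ell_1$-minimization with applications to compressed sensing. *SIAM J Imaging Sci.* (2008) 1:143–68.
4. Benning M, Betcke MM, Ehrhardt MJ, Schönlieb CB. Choose your path wisely: gradient descent in a Bregman distance framework. *SIAM J Imaging Sci.* (2021) 14:814–43.
5. Zhang H, Zhang L, Yang HX. Revisiting linearized Bregman iterations under Lipschitz-like convexity condition. arXiv:2203.02109 (2022).
6. Mukkamala MC, Fadili J, Ochs P. Global convergence of model function based Bregman proximal minimization algorithms. *J Glob Optim.* (2022) 83:753–81.
7. Bolte J, Sabach S, Teboulle M, Vaisbourd Y. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J Optim.* (2018) 28:2131–51.
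8. Nesterov Y. Primal-dual subgradient methods for convex problems. *Math Program.* (2009) 120:221–59.
9. Bauschke HH, Bolte J, Teboulle M. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Math Oper Res.* (2017) 42:330–48.
10. Attouch H, Bolte J, Svaiter BF. Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods. *Math Program.* (2013) 137:91–129.
11. Bolte J, Pauwels E. Curiosities and counterexamples in smooth convex optimization. *Math Program.* (2022) 195:553–603.
12. Ding K, Toh KC. Non-KKT accumulation in entropic mirror descent. Preprint, cited in [14]; full text not consulted.
13. Chen H, So AMC. On the iterate convergence of Bregman projected gradient method. arXiv:2608.05035 (2026).
14. Chen H, Fan J, So AMC. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536 (2026).
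15. Smale S. On the differential equations of species in competition. *J Math Biol.* (1976) 3:5–7.
16. Tao T. On the universality of potential well dynamics. *Dyn Partial Differ Equ.* (2017) 14:219–38.
17. Andrade GP, Frongillo R, Piliouras G. Learning in matrix games can be arbitrarily complex. In: *Proceedings of the 34th Conference on Learning Theory* (2021).
18. Benaïm M. Dynamics of stochastic approximation algorithms. In: *Séminaire de Probabilités XXXIII.* Lecture Notes in Mathematics 1709. Springer (1999). p. 1–68.
19. Łojasiewicz S. Une propriété topologique des sous-ensembles analytiques réels. In: *Les Équations aux Dérivées Partielles.* Paris: CNRS (1963). p. 87–9.
20. Tucker W. A rigorous ODE solver and Smale's 14th problem. *Found Comput Math.* (2002) 2:53–117.
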